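# Sobolev instability for neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sobolev training* fits the input gradients of a target together with its values. For shallow ReLU networks with Gaussian inputs, it is known to accelerate convergence toward a single teacher node, and toward orthonormal teachers from symmetric initializations. We ask whether every teacher attracts nearby students, as it does under $L^2$ training. We prove that this holds for two nodes and fails for four, at every positive weight on the derivative term. For wide teachers the failure is generic. In every dimension $d\ge2$, for an open and dense set of distributions of teacher directions, Sobolev training fails to drive the loss to zero from almost every initialization. Students started arbitrarily close to such teachers can reach a relative error that does not vanish as the width grows.

## 1 Introduction

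In distillation and in scientific computing, the derivatives of a target are often as easy to obtain as its values. *Sobolev training* [1] adds them to the loss, and it is often observed to converge faster than $L^2$ training.

Oh, Lyu and Son [2] analyzed this *Sobolev acceleration* for two-layer ReLU networks in the Gaussian student–teacher model. Their results cover one node, and orthonormal teachers with symmetric students. For a general teacher, a question comes before any comparison of rates: *does Sobolev training converge to the teacher when it starts next to it?* One would expect so. The teacher minimizes every per-sample loss, every per-sample gradient vanishes there, and $L^2$ training converges to it locally.

The answer is no, for the following reason. On average, backpropagation through the Sobolev loss performs a rescaled $L^2$ step and then changes the length of each node. This correction is not a gradient, and it can create positive feedback between pairs of nearly opposite nodes. Our contributions are as follows.

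- We derive the first-order form of the dynamics at any teacher without collinear nodes. It is not linear (Proposition 2.4).
- We prove that the factor-two acceleration reported in [2] holds locally for all such teachers with two nodes (Theorem 2.5).
- We give an explicit unstable teacher with four nodes (Theorem 2.6).
- We show that for generic wide teachers, both the flow and gradient descent fail from almost every initialization (Theorem 2.7). The instability produces errors of constant relative size (Theorem 2.8).

### 1.1 Related works

Convergence of Sobolev training has been proved for overparameterized networks on finite data [3] and for kernel models [4]. Fisher et al. [5] showed that gradient data need not improve generalization in random feature models. That effect is statistical, and their training problem is convex.

It is known that backpropagation omits Dirac terms when a loss contains derivatives of a ReLU network [6, 7, 8]. In particular, Rowan [7] observed numerically that Deep Ritz training moves away from a network fitted to the solution. Yin et al. [9] proved that a straight-through gradient can be unstable near a spurious local minimum. In both examples the update does not vanish at the point in question. Here the point is a global minimum and an exact equilibrium. We know of no earlier proof that Sobolev training is repelled from such a point.

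We use the population formulas of Tian [10] and of [2]. Local convergence of $L^2$ training is well known; see [11] for linearly independent teachers. Our proofs also use the small-gain argument of Zames [12], and a Lipschitz form of the stable-manifold argument that Lee et al. [13] applied to saddle points.

## 2 Theoretical results on Sobolev instability

### 2.1 Problem setup

We work in the model of [2], with $d\ge2$.

**Assumption 2.1 (Two-layer ReLU network).** The student is $g(x;W)=\sum_{j=1}^K\max(0,w_j^\top x)$.

**Assumption 2.2 (Student–teacher setting).** The target is $g^*=g(\cdot\,;W^*)$. Its $K$ nodes are nonzero and no two are collinear.

**Assumption 2.3 (Gaussian population).** The input is $x\sim N(0,I_d)$.

These assumptions hold throughout. Write $\bar w=w/\|w\|$, $v_j=\bar w_j^*$ and $P_j=I-v_jv_j^\top$, and let
$$\mathcal L=\tfrac12\mathbb E(g-g^*)^2,\qquad \mathcal J=\tfrac12\mathbb E\|\nabla_xg-\nabla_xg^*\|^2 .$$
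For the loss $\mathcal L+\lambda\mathcal J$, the mean of the per-sample gradients is
$$F_i(W)=\mathbb E\big[\mathbf 1_{\{w_i^\top x>0\}}\big((g-g^*)x+\lambda\nabla_x(g-g^*)\big)\big].$$
Put $\kappa=1/(1+\lambda)$ and $\nu=1-\kappa$. By [10, 2], $F=\frac{1+\lambda}{2\pi}G$, where
$$G_i(W)=\sum_{j}\big[\Phi(w_i,w_j)-\Phi(w_i,w_j^*)\big],\qquad \Phi(w,w')=(\pi-\theta)w'+\kappa\|w'\|\sin\theta\,\bar w, \tag{1}$$
and $\theta$ is the angle between $w$ and $w'$.

The *Sobolev flow* is $\dot W=-F(W)$. It is defined on $\Omega=\{W:\text{all }w_i\neq0\}$, where $F$ is locally Lipschitz. The case $\lambda=0$ is $L^2$ training, and $\lambda=1$ is exactly the $H^1$ flow of [2].

The field $F$ is the mean gradient that SGD computes from fresh samples. It differs from the gradient of $\mathcal L+\lambda\mathcal J$ by the Dirac terms mentioned above. Formula (1) gives
$$F_i=(1+\lambda)\nabla_{w_i}\mathcal L-\frac{\lambda}{\sqrt{2\pi}}\,\mathbb E\big[g-g^*\mid w_i^\top x=0\big]\,\bar w_i .$$

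### 2.2 The dynamics near a general teacher

For unit vectors $v,v'$ at angle $\theta$, let $n(v,v')=(v'-\cos\theta\,v)/\sin\theta$, with $n(v,\pm v)=0$. Define
$$\mathsf A(v,v')=(\pi-\theta)I+v'\,n(v',v)^\top+\kappa\,v\,n(v,v')^\top,\qquad A=[\mathsf A(v_i,v_j)]_{i,j\le K}.$$

**Proposition 2.4.** *For $U=(u_1,\dots,u_K)$,*
$$G(W^*+U)=AU+R(U),\qquad R_i(U)=\nu\|P_iu_i\|\,v_i+O(\|U\|^2).$$
*On $\{\|U\|\le r\}$, the Lipschitz constant of $R$ is at most $\nu+O(r)$. If $\lambda=0$, then $A$ is symmetric positive definite, so $L^2$ training converges exponentially from a neighborhood of $W^*$.*

For $\lambda>0$ the field is thus not differentiable at the teacher, and stability cannot be read off a Hessian.

### 2.3 Acceleration for two nodes ($K=2$)

**Theorem 2.5.** *Let $K=2$ and let $\theta$ be the angle between the teacher nodes. The smallest eigenvalue of $\nabla^2\mathcal L(W^*)$ is $\mu_0=(\theta-\sin\theta)/2\pi$. For every $\lambda\ge0$ and $0<\mu<\mu_0$ there is $C$ such that, for $W(0)$ close enough to $W^*$,*
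$$\|W(t)-W^*\|\le Ce^{-(1+\lambda)\mu t}\,\|W(0)-W^*\| .$$

### 2.4 Instability for four nodes ($K=4$)

**Theorem 2.6.** *Let $\lambda>0$. Let the teacher have four coplanar nodes, of any positive lengths, at polar angles $\pm\pi/3$ and $\pm(2\pi/3-\epsilon)$. For all sufficiently small $\epsilon>0$, the Sobolev flow has a nonconstant solution that tends to $W^*$ as $t\to-\infty$. In particular, $W^*$ is Lyapunov unstable.*

This teacher consists of two nearly opposite pairs. Moving a linear function from one pair to the other barely changes $\mathcal L$. The length correction reacts to this move, the nodes rotate in response, and the length correction turns that rotation into a further move of the same kind.

### 2.5 Generic failure for wide networks

Call a teacher *regular* if no nonempty set of its nodes sums to zero. Almost every teacher is regular. Let $\rho(W^*)=\frac1K\sum_j\delta_{v_j}$, and give the space $\mathcal P$ of probability measures on the unit sphere the weak topology.

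**Theorem 2.7 (Main theorem).** *For every $d\ge2$ and $\lambda>0$ there is an open dense set $\mathcal U\subset\mathcal P$ with the following property. Take regular teachers with $K\to\infty$ and $\rho(W^*)\to\rho\in\mathcal U$. Then for each large $K$ there are $\delta,\eta_0>0$ such that:*

1. *For Lebesgue-almost every $W(0)\in\mathbb R^{d\times K}$, the Sobolev flow, with maximal interval $[0,t_{\max})$, satisfies $\limsup_{t\to t_{\max}}\mathcal L(W(t))\ge\delta$.*
2. *For all but countably many $\eta\in(0,\eta_0)$ and almost every $W_0$, the iterates $W_{n+1}=W_n-\eta F(W_n)$ satisfy $\limsup_n\mathcal L(W_n)\ge\delta$.*

*For all small $\epsilon>0$, the set $\mathcal U$ contains the uniform measure on the four directions of Theorem 2.6.*

The constant $\delta$ depends on the teacher. The next result gives a bound that is uniform in the width.

**Theorem 2.8.** *In Theorem 2.7, suppose that $\rho$ has no atoms and the teacher nodes have unit length. There are $r,c_0,C>0$, independent of $K$, and for each large $K$ a nonempty open cone $\mathcal C$, such that the following holds. If $U(0)=W(0)-W^*\in\mathcal C$ and $\max_i\|u_i(0)\|\le r/2$, then*
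$$\mathcal L(W(t))\ge c_0\,\mathbb E(g^*)^2\qquad\text{for some}\quad t\le\frac CK\log\frac{C\sqrt K}{\|U(0)\|}.$$

**Remark 2.9 (Random teachers).** Since $\mathcal U$ is open and dense, it contains smooth positive densities arbitrarily close, in the weak topology, to the uniform measure or to any other measure. If the teacher nodes are drawn independently from such a density, then almost surely both theorems apply for all large $K$.

## 3 Conclusion

In the model where Sobolev acceleration was established, adding exact derivative labels can turn an attracting teacher into an unstable one. This happens at every positive weight $\lambda$, and for wide teachers it is topologically generic.

We do not decide the case $K=3$, or whether exactly isotropic teachers are unstable. We also do not identify the attractors that replace the teacher. Our results concern mean dynamics at equal width, and leave finite samples and wider students open.

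## Appendix A. Proof of theorems

### A.1 Proof of Proposition 2.4

For non-collinear $w,w'$ we have $\nabla_{w'}\theta=-n(\bar w',\bar w)/\|w'\|$ and $\nabla_{w'}(\|w'\|\sin\theta)=n(\bar w,\bar w')$. Hence $\partial_{w'}\Phi(w,w')=\mathsf A(\bar w,\bar w')$. For $j\ne i$, the $j$th term of (1) is therefore analytic near $W^*$, with linear part $\mathsf A(v_i,v_j)u_j$.

With $\theta_i=\angle(w_i,v_i)$, the term $j=i$ equals
$$\pi u_i+\|w_i^*\|\,(\theta_iv_i-\kappa\sin\theta_i\,\bar w_i). \tag{2}$$
Here $\|w_i^*\|\theta_i=\|P_iu_i\|+O(\|u_i\|^2)$, which gives the expansion. Where $\theta_i\ne0$, the derivative of the second summand is $\|w_i^*\|(v_i-\kappa\cos\theta_i\,\bar w_i)\nabla\theta_i^\top+O(r)$. Its norm is $\nu+O(r)$, which gives the Lipschitz bound.

If $\lambda=0$, then $\Phi(w,w')=2\pi\mathbb E[\mathbf 1_{\{w^\top x>0\}}\max(0,w'^\top x)\,x]$. So $A$ is symmetric and
$$U^\top AU=2\pi\,\mathbb E\Big(\sum_j\mathbf 1_{\{v_j^\top x>0\}}u_j^\top x\Big)^2 .$$
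The gradient of the inner sum jumps by $u_j$ across $v_j^\perp$, and these hyperplanes are distinct. Thus $A$ is positive definite. ∎

### A.2 Proof of Theorem 2.5

Let $p_1,p_2$ be unit vectors at angle $\theta\in(0,\pi)$. Put $s=\sin\theta$, $n_1=n(p_1,p_2)$ and $n_2=n(p_2,p_1)$. Let $B(z,\beta)$ be the $2\times2$ block matrix with diagonal blocks $zI$ and off-diagonal blocks $B_{ij}=\beta I+p_jn_j^\top+\kappa p_in_i^\top$. Define
$$\chi_\pm(z)=(z\pm s)(z\pm\kappa s)-\beta^2 .$$

**Lemma A.1.** *On pairs of vectors in $\operatorname{span}(p_1,p_2)$, the determinant of $B$ is $\chi_+\chi_-$. On the orthogonal complement its eigenvalues are $z\pm\beta$. If $B$ is invertible and $Bu=(p_1,\pm p_2)$, then*
$$(n_1^\top u_1,\;n_2^\top u_2)=\mp\frac{\beta s}{\chi_\pm}\,(1,\pm1).$$
*The roots of $\chi_\pm$ are real, and $\chi_+(z)>\chi_-(z)>\nu s|\beta|$ for $z>s+|\beta|$.*

*Proof.* The claim about the complement is immediate. Let $\mathsf R$ be the reflection of the plane that exchanges $p_1$ and $p_2$. The subspaces $u_2=\pm\mathsf Ru_1$ are invariant. On them, in the basis $(p_1,n_1)$ for $u_1$, the matrix $B$ acts as
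$$zI\pm\begin{pmatrix}\beta\cos\theta+\kappa s&\beta s+\nu\cos\theta\\ \beta s&s-\beta\cos\theta\end{pmatrix}.$$
This has determinant $\chi_\pm$, and the $(2,1)$ entry of its inverse is $\mp\beta s/\chi_\pm$. The discriminant of $\chi_\pm$ is $\nu^2s^2+4\beta^2$. Finally, $\chi_+-\chi_-=2(1+\kappa)sz$ and $\chi_-=(z-s)^2-\beta^2+\nu s(z-s)$. ∎

Take $p_i=v_i$ and $\beta=\pi-\theta$, so that $A=B(\pi,\beta)$. For $\lambda=0$ its smallest eigenvalue is $\pi-s-\beta=2\pi\mu_0$.

For general $\lambda$, use the time $\tau=(1+\lambda)t/2\pi$. Put $Y=e^{2\pi\mu\tau}U$ and $z=\pi-2\pi\mu>s+\beta$. Then
$$\dot Y=-B(z,\beta)Y-\nu(\zeta_1v_1,\zeta_2v_2)+O(\|U\|\|Y\|),\qquad \zeta_i=\|P_iY_i\| .$$
By Lemma A.1, $B(z,\beta)$ has positive eigenvalues, and $|\chi_\pm(z+i\omega)|\ge\chi_\pm(z)>\nu s\beta$ for real $\omega$. Regard $\zeta$ as a free input of the linear system. By Plancherel's theorem, the causal map from $\zeta$ to $(P_iY_i)_i$ has $L^2$ norm $\gamma<1$.

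On any interval $[0,T]$ where $\|U\|\le r$, the norms in $L^2(0,T)$ therefore satisfy
$$\|\zeta\|_2\le C\|U(0)\|+\gamma\|\zeta\|_2+Cr\|Y\|_2,$$
$$\|Y\|_2+\sup_{[0,T]}\|Y\|\le C\big(\|U(0)\|+\|\zeta\|_2+r\|Y\|_2\big).$$
For small $r$ these give $\sup\|Y\|\le C'\|U(0)\|$, with $C'$ independent of $T$. If $C'\|U(0)\|<r$, this bound holds for all time by continuity. ∎

### A.3 A limit matrix for nearly opposite nodes

Directly from the definition, $\mathsf A(v,v')-\frac\pi2I$ is odd in each argument. Also $n(v',v)=\sin\theta\,v-\cos\theta\,n(v,v')$, which gives
$$\mathsf A(v,v')=(\pi-\theta)I-\nu\,v\,n(v,v')^\top+O(\sin\theta). \tag{3}$$

Let $p_1,\dots,p_k$ be pairwise non-collinear unit vectors, with $n_1,n_2$ as above. Add two indices $\bar1,\bar2$ with $p_{\bar a}=-p_a$, and let $\alpha$ range over all $k+2$ indices. Define
$$Q=\big[\mathsf A(p_a,p_b)-\tfrac\pi2I\big]_{a,b\le k},\qquad Ju=\Big(\sum_\alpha u_\alpha,\;e\Big),$$
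where $e_a=u_a-u_{\bar a}$ for $a\le2$ and $e_a=u_a$ for $a\ge3$. By oddness,
$$A_0:=[\mathsf A(p_\alpha,p_{\alpha'})]=J^\top\big(\tfrac\pi2I\oplus Q\big)J. \tag{4}$$
For $a=1,2$, define $E_a$ by $(E_au)_a=p_an_a^\top u_{\bar a}$ and $(E_au)_{\bar a}=-p_an_a^\top u_a$, with all other components zero. For $\varsigma_1,\varsigma_2\in[-1,1]$ put
$$\bar A=A_0-\nu(\varsigma_1E_1+\varsigma_2E_2).$$
Finally, let $p_a^\pm=-\cos\epsilon\,p_a\pm\sin\epsilon\,n_a$. Then
$$n(p_a,p_a^\pm)=\pm n_a,\qquad n(p_a^\pm,p_a)=\pm n_a+O(\epsilon). \tag{5}$$

### A.4 Proof of Theorem 2.6

The teacher's plane is invariant, so we take $d=2$. Let $k=2$, and let $p_1,p_2$ have polar angles $-\pi/3,\pi/3$. The teacher directions are $p_1,p_2,p_1^+,p_2^+$. By (3) and (5), $A\to\bar A$ as $\epsilon\to0$, with $\varsigma_1=\varsigma_2=1$.

*Step 1: a growing ray in the limit.* Put $y_a=n_a^\top u_a$ and $y_{\bar a}=n_a^\top u_{\bar a}$. We look for $m>0$ and $u\neq0$ with
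$$\bar Au+\nu(|y_\alpha|p_\alpha)_\alpha+mu=0. \tag{6}$$
Let $\ell_a=u_a+u_{\bar a}$, $\phi_a=y_a+y_{\bar a}$ and $\psi_a=y_a-y_{\bar a}$. Let $z=(m+\pi)/2$ and $\beta=-\pi/6$. Adding and subtracting rows $a$ and $\bar a$ turns (6) into
$$m\ell_a+\pi(\ell_1+\ell_2)=-\nu S_ap_a,\qquad 2B(z,\beta)\,e=-\nu(Z_1p_1,Z_2p_2), \tag{7}$$
where
$$S_a=\psi_a+|y_a|-|y_{\bar a}|,\qquad Z_a=-\phi_a+|y_a|+|y_{\bar a}|.$$
Here $s=\sqrt3/2$ and $z\ge\pi/2>s+|\beta|$. Solving (7) with Lemma A.1 gives
$$\phi_1=\Gamma S_2,\quad\phi_2=\Gamma S_1,\quad\psi_1=\gamma_-Z_1-\gamma_+Z_2,\quad\psi_2=\gamma_-Z_2-\gamma_+Z_1, \tag{8}$$
with
$$\Gamma=\frac{\pi\nu s}{m(m+2\pi)},\qquad\gamma_\pm=\frac{\nu s|\beta|}{4}\Big(\frac1{\chi_-}\pm\frac1{\chi_+}\Big),\qquad 0<\gamma_-<\gamma_+<\tfrac12 .$$

Resolve the absolute values according to the sign pattern
$$y_1,\ y_{\bar1},\ y_2<0<y_{\bar2}. \tag{9}$$
Then (6) becomes a linear equation $(A^\sharp+m)u=0$, in which
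$$S_1=0,\qquad Z_1=-2\phi_1,\qquad Z_2=-\psi_2-\phi_2,\qquad S_2=\psi_2-\phi_2 .$$
The left sides of (7) define an operator with positive determinant. By (8) and the matrix determinant lemma in the variables $(Z_1,Z_2,S_2)$, $\det(A^\sharp+m)$ is a positive multiple of
$$\det\begin{pmatrix}1&0&2\Gamma\\-\gamma_+&1+\gamma_-&0\\ \gamma_+&-\gamma_-&1\end{pmatrix}=1+\gamma_--2\Gamma\gamma_+ .$$
This tends to $-\infty$ as $m\downarrow0$ and to $1$ as $m\to\infty$. Fix $0<m_1<m_2$ at which it has opposite signs.

At any positive root, the kernel is spanned by a vector with $Z_1=1$. That vector has
$$\phi_1=-\tfrac12,\qquad|\psi_1|=\Big|\gamma_--\frac{\gamma_+^2}{1+\gamma_-}\Big|<\tfrac12,\qquad\phi_2=0,\qquad\psi_2=-\frac{\gamma_+}{1+\gamma_-}<0 .$$
Hence it satisfies (9).

*Step 2: the flow for $\epsilon>0$.* In (2), replace each $\theta_i$ by the signed angle, oriented according to (9). This gives a field $G^\sharp$ that is analytic near $W^*$ and agrees with $G$ on an open cone. Its Jacobian $A_\epsilon^\sharp$ at $W^*$ tends to $A^\sharp$.

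For small $\epsilon$, $\det(A_\epsilon^\sharp+m)$ therefore vanishes at some $m\in(m_1,m_2)$. As $\epsilon\to0$, every limit point of the corresponding unit null vectors is one of the kernel vectors of Step 1. So for small $\epsilon$, after a choice of sign, the null vector $U_0$ lies in the open cone.

We use a standard fact [14, Ch. X]. If a $C^2$ field has an equilibrium at $0$ with real eigenvalue $m>0$ and eigenvector $U_0$, then it has a solution $e^{m\tau}U_0+o(e^{m\tau})$ as $\tau\to-\infty$. (The correction is obtained by contraction in the norm $\sup_{\tau\le-T}e^{-m'\tau}\|\cdot\|$, where $m'\in(m,2m)$ is not the real part of an eigenvalue.) For the field $-G^\sharp$, this solution lies in the cone for very negative $\tau$. There it solves the Sobolev flow, up to a rescaling of time. ∎

### A.5 Proof of Theorem 2.7

Choose masses $\mu_\alpha>0$ with sum $1$, and let $D=\operatorname{diag}(\mu_\alpha I)$. Define
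$$M=D^{1/2}\bar AD^{1/2},\qquad\rho_\epsilon=\sum_{a\le k}\mu_a\delta_{p_a}+\sum_{a\le2}\sum_\pm\mu_{\bar a}\frac{1\pm\varsigma_a}{2}\,\delta_{p_a^\pm}.$$
Call $M$ *unstable* if it has an eigenvalue with negative real part. Lemmas A.2 and A.3 produce unstable matrices for a dense set of data. Lemma A.4 transfers the instability to all teachers near $\rho_\epsilon$.

When $Q$ is invertible, put
$$\Xi_{ab}=n(p_a,p_b)^\top(Q^{-1})_{ab}\,p_b+n(p_b,p_a)^\top(Q^{-1})_{ba}\,p_a .$$

**Lemma A.2.** *Let $k\ge3$. For a dense set of $(p_1,\dots,p_k)$, the matrix $Q$ is invertible and $\Xi_{ab}\ne0$ for some $a\neq b$.*

*Proof.* The function $\det Q\cdot\sum_{a\ne b}(\Xi_{ab}\det Q)^2$ extends analytically to all non-collinear configurations. It is invariant under relabeling and under $p_a\mapsto-p_a$. For $d\ge3$ these configurations form a connected set. For $d=2$ the symmetries bring each of them into the connected set of polar angles $\varphi_1<\dots<\varphi_k<\varphi_1+\pi$. So one example suffices.

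Let $p_j$ have polar angle $jh$ in a fixed plane, where $h=\pi/k$. Orthogonally to this plane, $Q$ acts by the matrix $[\frac\pi2-\theta_{ij}]$. This is $\frac\pi2$ times the Gram matrix of the linearly independent functions $\operatorname{sgn}(p_j^\top x)$, so it is invertible.

In the plane, let $q_j$ be $p_j$ rotated by $\pi/2$, and let $N_j=p_jq_j^\top$. For $|i-j|<k$,
$$Q_{ij}=\big(\tfrac\pi2-h|i-j|\big)I+\operatorname{sgn}(i-j)\,(N_j-\kappa N_i).$$
Suppose $Qu=0$, and extend $u$ by $u_{j+k}=-u_j$. By oddness, $(Qu)_i$ may be summed over any $k$ consecutive indices. Put $X_i=u_{i-k+1}+\dots+u_i$, so that $2u_i=X_i-X_{i-1}$. Over a window containing $i$, we have $\sum_j\operatorname{sgn}(i-j)u_j=(X_i+X_{i-1})/2$. Thus $(Qu)_{i+1}-(Qu)_i=0$ reads
$$hX_i=N_i\Big(\tfrac{1+\kappa}2X_i-\tfrac{1-\kappa}2X_{i-1}\Big)+N_{i+1}\Big(\tfrac{1-\kappa}2X_{i+1}-\tfrac{1+\kappa}2X_i\Big).$$
Let $y$ be the largest of the numbers $|q_i^\top X_i|$ and $|q_{i+1}^\top X_i|$. The right side is a combination of $p_i$ and $p_{i+1}$ with coefficients of size at most $y$. Pairing with $q_i$ and $q_{i+1}$ gives $hy\le y\sin h$. Hence $y=0$, so $X=0$ and $u=0$. This proves that $Q$ is invertible.

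Put $\gamma_{ij}=q_i^\top(Q^{-1})_{ij}p_j$, which depends only on the lines spanned by the nodes. A reflection that exchanges lines $i$ and $j$ preserves the family of lines and reverses orientation. So $\gamma_{ji}=-\gamma_{ij}$ for all $i,j$, and $\Xi_{ij}=2\gamma_{ij}$ for $i<j$.

If all $\Xi_{ij}$ vanished, $Q^{-1}$ would preserve the subspace $\{u:u_i\parallel p_i\text{ for all }i\}$, and so would $Q$. But $q_1^\top Q_{12}p_2=(\frac\pi2-h)\sin h\ne0$. ∎

**Lemma A.3.** *If $Q$ is invertible and $\Xi_{12}\ne0$, then for any masses there are $\varsigma_1,\varsigma_2$ for which $M$ is unstable.*

*Proof.* Let $\varsigma=\operatorname{sgn}\Xi_{12}$, $E=E_1+\varsigma E_2$ and $(\varsigma_1,\varsigma_2)=(t,\varsigma t)$. Then $M=M_0+tM_1$, where $M_0=D^{1/2}A_0D^{1/2}$ and $M_1=-\nu D^{1/2}ED^{1/2}$.

The map $J$ is onto. Its kernel is the range of the map $\iota$ that sends $\xi\in\mathbb R^d$ to the vector with $u_1=u_{\bar1}=\xi$, $u_2=u_{\bar2}=-\xi$ and all other components zero. By (4), the range of $M_0$ is the orthogonal complement of its kernel. So $0$ is a semisimple eigenvalue, with eigenprojection
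$$\Pi=\omega^{-1}D^{-1/2}\iota\,\iota^\top D^{-1/2},\qquad\omega=\mu_1^{-1}+\mu_{\bar1}^{-1}+\mu_2^{-1}+\mu_{\bar2}^{-1}.$$
Again by (4), the pseudoinverse satisfies $JD^{1/2}M_0^+D^{1/2}J^\top=\frac2\pi I\oplus Q^{-1}$.

By analytic perturbation theory [15, §II.2], the $d$ eigenvalues of $M$ near $0$ have sum
$$t\operatorname{tr}(\Pi M_1)-t^2\operatorname{tr}(\Pi M_1M_0^+M_1)+O(t^3).$$
Define
$$N\xi=(p_1n_1^\top\xi,\,-\varsigma p_2n_2^\top\xi,\,0,\dots,0),\qquad N'e=p_1n_1^\top e_1-\varsigma p_2n_2^\top e_2 .$$
Then $E\iota\xi=J^\top(0,N\xi)$ and $\iota^\top Eu=-N'e$. In particular $\iota^\top E\iota=0$, so the first trace vanishes. Since $n_a^\top p_a=0$ and $n_1^\top p_2=n_2^\top p_1=\sin\theta_{12}$, the sum equals
$$\frac{\nu^2t^2}{\omega}\operatorname{tr}(N'Q^{-1}N)+O(t^3)=-\frac{\nu^2t^2}{\omega}\,\sin\theta_{12}\,|\Xi_{12}|+O(t^3).$$
This is negative for small $t>0$. ∎

**Lemma A.4.** *Suppose $M$ is unstable. There are $c,\Lambda>0$ and, for each small $\epsilon>0$, an open neighborhood $\mathcal O$ of $\rho_\epsilon$ with the following property. For every teacher with $\rho(W^*)\in\mathcal O$, there exist*

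- *an inner-product norm on $\mathbb R^{dK}$ with $\Lambda^{-1}\|\cdot\|\le|\cdot|\le\Lambda\|\cdot\|$,*
- *a splitting $H_u\oplus H_s$ that is orthogonal for this norm, with $H_u\neq0$, and*
- *a matrix $T$ that preserves the splitting,*

*such that*
$$-\langle U,TU\rangle\ge4c|U|^2\ \text{ on }H_u,\qquad-\langle U,TU\rangle\le c|U|^2\ \text{ on }H_s,\qquad|A/K-T|\le c/2 .$$

*Proof.* Assign each node $i$ to the nearest atom of $\rho_\epsilon$, and thereby to a group $\alpha(i)$. Both atoms $p_a^\pm$ belong to group $\bar a$. Below, $o(1)$ tends to $0$ as $\mathcal O$ shrinks at fixed $\epsilon$, uniformly in $K$. The proportion of nodes at each atom is its mass plus $o(1)$. All but an $o(1)$ fraction of the nodes lie within $o(1)$ of their atoms.

If $p_{\alpha(j)}=\pm p_{\alpha(i)}$, let $\xi_{ij}$ be the projection of $-\nu\,n(v_i,v_j)$ onto $p_{\alpha(i)}^\perp$. Otherwise let $\xi_{ij}=0$. The kernel $\mathsf A$ is bounded, is smooth away from collinear pairs, and satisfies (3). Hence
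$$A_{ij}=\mathsf A(p_{\alpha(i)},p_{\alpha(j)})+p_{\alpha(i)}\xi_{ij}^\top$$
up to an error whose root mean square over $(i,j)$ is $O(\epsilon)+o(1)$.

We now average $\xi_{ij}$ over a pair of groups, to the same accuracy. Within one group the average is $0$, because $n(v,v')+n(v',v)=O(\theta)$. Between groups $a$ and $\bar a$, in either order, it is $-\nu\varsigma_an_a$ by (5). Let $\tilde\xi_{ij}$ be $\xi_{ij}$ minus its exact average over the pair of groups. Bounding operator norms by Frobenius norms, we get
$$A/K=K^{-1}[\bar A_{\alpha(i)\alpha(j)}]+T_1+O(\epsilon)+o(1),\qquad T_1=K^{-1}[p_{\alpha(i)}\tilde\xi_{ij}^\top],\qquad\|T_1\|\le2 .$$

Split $\mathbb R^{dK}$ orthogonally into three subspaces:

- $V_0$, the vectors that are constant on each group;
- $V_1$, the vectors with zero group sums and $u_i\parallel p_{\alpha(i)}$;
- $V_2$, the vectors with zero group sums and $u_i\perp p_{\alpha(i)}$.

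Let $T$ act as $M$ in the natural orthonormal coordinates of $V_0$, and as $0$ on $V_1\oplus V_2$. Then $K^{-1}[\bar A_{\alpha(i)\alpha(j)}]=T+o(1)$. The matrix $T_1$ is not small, but it is triangular:
$$T_1V_1=0,\qquad T_1V_0\subset V_1,\qquad T_1V_2\subset V_0\oplus V_1 .$$

Let $H_u\subset V_0$ be the spectral subspace of $M$ for the eigenvalues with negative real part. Let $H_s$ be the sum of the complementary spectral subspace, $V_1$ and $V_2$. The real Jordan form gives $c>0$ and an inner product on $V_0$, depending only on $M$, for which the first two inequalities hold.

Extend this inner product orthogonally, using the norm $b\|\cdot\|$ on $V_1$ and $b^{-1}\|\cdot\|$ on $V_2$. By triangularity $|T_1|=O(b)$. Fix $b$ so that $|T_1|\le c/4$, which also fixes $\Lambda$. Then choose $\epsilon$, and after it $\mathcal O$, so that the remaining errors total at most $c/4$. ∎

*The set $\mathcal U$.* Let $\mathcal U$ be the union of all the neighborhoods given by Lemma A.4. It is open.

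To see that it is dense, approximate a given measure by one with $k\ge3$ atoms that satisfy Lemma A.2. Relabel them so that $\Xi_{12}\ne0$. Add arbitrarily small masses $\mu_{\bar1},\mu_{\bar2}$, renormalize, and apply Lemma A.3. For small $\epsilon$, the measure $\rho_\epsilon\in\mathcal U$ is as close as desired to the given one.

For the four directions of Theorem 2.6 we have $M=\bar A/4$. The equation $(\bar A+m)u=0$ is (7) with $S_a=\psi_a$ and $Z_a=-\phi_a$. By (8), it has a nonzero solution with $\phi_1=\phi_2$ and $\psi_1=\psi_2$ when $\Gamma(\gamma_+-\gamma_-)=1$. This holds for some $m>0$ by the intermediate value theorem. So $M$ is unstable, which proves the last assertion of the theorem.

*Trapped points form a null set.* Take a regular teacher with $\rho(W^*)\in\mathcal O$ and $K\ge4\Lambda^2/c$. By Proposition 2.4, on a small closed ball $\mathcal B\subset\Omega$ around $W^*$,
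$$U\mapsto G(W^*+U)/K-TU\quad\text{is }c\text{-Lipschitz for }|\cdot|. \tag{10}$$
Rescale time so that $\dot W=-G/K$. Let $\Delta$ be the difference of two solutions in $\mathcal B$, and put $V=|\Delta_u|^2-|\Delta_s|^2$. Whenever $V>0$,
$$\dot V\ge6c|\Delta_u|^2-4c|\Delta_s|^2\ge c|\Delta|^2\ge cV,\qquad\tfrac{d}{d\tau}|\Delta_u|\ge2c|\Delta_u| . \tag{11}$$
Likewise, a gradient step of rescaled size $h$ increases a positive $V$ by at least $(ch-O(h^2))|\Delta|^2$. This is at least $chV/2$ for small $h$.

Hence any two initial points whose orbits stay in $\mathcal B$ forever satisfy $|\Delta_u|\le|\Delta_s|$. All such points lie on a Lipschitz graph over a subset of $H_s$, and so form a null set. By symmetry, the same holds around each permutation of $W^*$. We take these finitely many balls to be disjoint.

*From local to global.* We have
$$g(x;W)=\tfrac12\sum_j|w_j^\top x|+\tfrac12\Big(\sum_jw_j\Big)^\top x .$$
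Suppose $\mathcal L(W)=0$. The $K$ distinct kinks of the even part force $w_j=\pm w_j^*$ after a permutation. The odd part forces the flipped nodes to sum to zero, so by regularity there are none.

Moreover, $\mathcal L$ is continuous, and it is coercive because $\mathbb Eg=\sum_j\|w_j\|/\sqrt{2\pi}$. So for some $\delta>0$ the set $\{\mathcal L<\delta\}$ lies in the union of the balls.

A solution with $\limsup\mathcal L<\delta$ thus eventually stays in one ball, and in particular $t_{\max}=\infty$. At some integer time it lies in one of the null sets above. The flow maps are locally bi-Lipschitz, so its initial point lies in a countable union of null sets. This proves (1).

For (2), take $\eta_0$ so small that the discrete estimate holds and no step joins two different balls. The field $F$ is analytic on the open set of full measure where no two of the $2K$ student and teacher nodes are collinear. On each of the countably many components of this set, $\det(I-\eta\,\partial_WF)$ vanishes identically for at most $dK$ values of $\eta$. For every other $\eta$, the update map is a local diffeomorphism outside a null set. Preimages of null sets are then null, and the argument for (1) applies. ∎

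### A.6 Proof of Theorem 2.8

We first extend (10) to the box $\max_i\|u_i\|\le r$, with $r<1/2$ independent of $K$. Almost everywhere,
$$\partial_WG=[\mathsf A(\bar w_i,\bar w_j)]+\operatorname{diag}_i\Big(\sum_{j\ne i}\partial_w\Phi(w_i,w_j)-\sum_j\partial_w\Phi(w_i,v_j)\Big).$$
For vectors of length in $[\frac12,2]$, both $\mathsf A$ and $\partial_w\Phi$ are bounded, and they are uniformly continuous away from collinear pairs.

Let $\epsilon'>0$. Since $\rho$ has no atoms, there is $b>0$ such that, for large $K$, each pair of opposite caps of radius $b$ contains at most $\epsilon'K$ teacher nodes. For the pairs $(v_i,v_j)$ at distance at least $b$ from collinearity, the terms above vary by at most $\epsilon'$ on the box once $r$ is small. Summing over block rows and columns gives $\|\partial_WG-A\|\le C\epsilon'K$. For small $\epsilon'$ this yields (10) on the box.

Let $\mathcal C=\{U:|U_u|>|U_s|\}$, and apply (11) with $\Delta=U$. While the solution is in the box, it stays in $\mathcal C$ and $|U_u|$ grows at rate at least $2c$. It therefore exits at a rescaled time $\tau_*\le C\log(C\sqrt K/\|U(0)\|)$. Since $\tau=(1+\lambda)Kt/2\pi$, this is the claimed time bound.

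The map $\Phi(w,\cdot)$ is $(\pi+2)$-Lipschitz, so $\|\dot u_i\|\le C\|U\|/\sqrt K$. Integrating this and using the exponential growth,
$$r/2\le\max_i\|u_i(\tau_*)-u_i(0)\|\le C\|U(\tau_*)\|/\sqrt K .$$
By (11), $|G|/K\ge2c|U_u|$. So at time $\tau_*$ some node has $\|G_i\|\ge c'K$. The Cauchy–Schwarz inequality gives $\|F_i\|\le\sqrt{2\mathcal L}+\lambda\sqrt{2\mathcal J}$, and hence $\mathcal L+\mathcal J\ge c''K^2$.

Finally, $g/K$ and $g^*/K$ are convex, $2$-Lipschitz and zero at the origin. Such functions form a compact subset of the Gaussian space $H^1$. This follows from the Arzelà–Ascoli theorem, the almost-everywhere convergence of gradients of convergent convex functions, and dominated convergence. On a compact set, a positive lower bound on the $H^1$ distance implies one on the $L^2$ distance. Therefore $\mathcal L\ge c_0K^2\ge c_0\,\mathbb E(g^*)^2$. ∎
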